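# Quadratic Functional Encryption using Symmetric or Split Keys: a Short Security Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Quadratic functional encryption lets a server evaluate the first layers of a neural network on encrypted inputs. The main theorem of Ryffel, Dufour-Sans, Gay, Bach and Pointcheval (NeurIPS 2019) asserts that a very compact scheme for this task is IND-CPA secure in the generic bilinear group model. As printed, that theorem is false in every dimension $n\ge 2$; the insecurity was reported by Wang, Kong and Gu in 2025. We first determine exactly which pairs of messages the scheme fails to hide. We then show that all conclusions of the theorem hold for the unmodified scheme when the functions have symmetric matrices, which covers the neural networks it was designed for. Last, we recover all conclusions for all functions by adding one group element to the ciphertext and one to the key. One short argument gives the security in all three cases, and it cites only the Schwartz–Zippel lemma.

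## 1 Introduction

Private prediction requires a server to compute on data that it cannot read. Functional encryption (FE) [3, 7] achieves this without interaction: a key for a function $q$ turns an encrypted message into the value of $q$ on that message. The difficult point is to show that several keys, used together, reveal nothing more.

Baltico et al. [1] built practical schemes for quadratic functions, one of which is adaptively secure in the generic bilinear group model by way of a master theorem. Ryffel et al. [8] proposed a smaller scheme whose keys are single group elements. Their proof combines that master theorem with a long elimination of matrix coefficients. Later schemes by Gay [4], Gong and Qian [5] and Wee [12] rest on standard assumptions and achieve selective or semi-adaptive security. More recently, Wang, Kong and Gu [11] used an automated tool to find an attack on the scheme of [8] and to verify new constructions.

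### 1.1 Use cases

**Encrypted classification.** The networks of [8] compute scores $(\mathbf P\vec x)^\top\mathbf D_i(\mathbf P\vec x)$ with $\mathbf D_i$ diagonal. A user of these networks needs to know whether any generic attack applies to such keys.

**General bilinear functions.** Other applications need keys for arbitrary bilinear forms. There, one would like a small change to the scheme and a proof that can be checked by hand.

### 1.2 Our contributions

The statement at issue is [8, Theorem 3.1], with the concrete bound of [8, Theorem B.1]. **We do not prove it as printed, because it is false.** Section 3.3 gives a counterexample with two keys and four pairings, and locates the faulty step. We prove the following instead.

- The original scheme satisfies all claims of the theorem when keys are issued for symmetric matrices.
- A variant with split keys satisfies all claims of the theorem for the whole function class.
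- For the original scheme with arbitrary keys, an explicit linear-algebraic condition is necessary and sufficient for two messages to be indistinguishable.

Security is adaptive and allows any number of keys, and our bound is slightly smaller than the one claimed in [8].

The simplification comes from one observation. Encryption uses a random $2\times2$ matrix $\mathbf W$, and every equation that the adversary can test splits into parts of degree $1$, $0$ and $-1$ in $\mathbf W$. Each part is settled by reading off coefficients (Lemma C.1). No master theorem or computer verification is needed.

The discovery that the scheme is insecure belongs to [11]. We have not had access to the full text of that work, so our counterexample and our variant may overlap with theirs, and we claim priority for neither. Randomized two-element keys already appear in [1]. The passage from generic groups to formal expressions is the standard one [2, 6, 10].

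## 2 Background Knowledge

### 2.1 Quadratic functions

Messages are pairs of integer vectors $(\vec x,\vec y)\in[-B_x,B_x]^n\times[-B_y,B_y]^n$. The class $\mathcal F$ consists of the functions
$$q(\vec x,\vec y)=\sum_{i,j\in[n]}q_{i,j}x_iy_j$$
with integer coefficients $|q_{i,j}|\le B_q$. All three bounds are at least $1$. We call $q$ *symmetric* if $q_{i,j}=q_{j,i}$ for all $i,j$.

We work modulo a prime $p>2n^2B_xB_yB_q$. Thus $p$ is odd, and each function value is determined by its residue.

### 2.2 Indistinguishability and security

In the IND-CPA game, the adversary chooses two messages and must guess which one was encrypted. It may request keys before and after the challenge, provided that each requested function takes the same value on both messages. A *generic* adversary accesses the groups only through oracles. We write $Q$ for a bound on its group operations, pairings included, and $Q'$ for a bound on its key queries. Appendix A gives the formal definitions.

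## 3 Our Context for Quadratic Encryption

### 3.1 Functional Encryption with Symmetric or Split Keys

Figure 1 describes the scheme $\mathsf{FE}$ of [8] and the variant $\mathsf{FE}^+$. The variant splits the exponent of each key into two random shares, one in each source group.

---

**$\mathsf{SetUp}$.** Generate a bilinear group $\mathcal{PG}=(\mathbb G_1,\mathbb G_2,p,g_1,g_2,e)$ and sample $\vec s,\vec t\in\mathbb Z_p^n$ uniformly. Set $\mathsf{msk}=(\vec s,\vec t)$ and $\mathsf{pk}=(\mathcal{PG},g_1^{\vec s},g_2^{\vec t})$.

**$\mathsf{Enc}(\mathsf{pk},(\vec x,\vec y))$.** Sample $\gamma\in\mathbb Z_p$ and $\mathbf W\in\mathsf{GL}_2(\mathbb Z_p)$ uniformly, and put
$$\vec a_i=(\mathbf W^{-1})^\top\begin{pmatrix}x_i\\ \gamma s_i\end{pmatrix},\qquad \vec b_i=\mathbf W\begin{pmatrix}y_i\\-t_i\end{pmatrix}.$$
In $\mathsf{FE}$, output $(g_1^\gamma,\{g_1^{\vec a_i},g_2^{\vec b_i}\}_{i\in[n]})$. In $\mathsf{FE}^+$, also output $g_2^\gamma$.

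**$\mathsf{KeyGen}(\mathsf{msk},q)$.** In $\mathsf{FE}$, output $(g_2^{q(\vec s,\vec t)},q)$. In $\mathsf{FE}^+$, sample a fresh uniform $r\in\mathbb Z_p$ and output $(g_1^r,g_2^{q(\vec s,\vec t)-r},q)$.

**$\mathsf{Dec}$.** In $\mathsf{FE}$, let $\kappa=e(g_1^\gamma,g_2^{q(\vec s,\vec t)})$. In $\mathsf{FE}^+$, let $\kappa=e(g_1^\gamma,g_2^{q(\vec s,\vec t)-r})\cdot e(g_1^r,g_2^\gamma)$. Compute
$$out=\kappa\cdot\prod_{j\in[n]}e\Big(\prod_{i\in[n]}(g_1^{\vec a_i})^{q_{i,j}},\ g_2^{\vec b_j}\Big)$$
and output its logarithm in base $g_T$, as an integer in $(-p/2,p/2)$.

---

*Figure 1: The schemes $\mathsf{FE}$ and $\mathsf{FE}^+$. The product in $\mathsf{Dec}$ is that of [8], regrouped by bilinearity.*

**Theorem 3.1 (Security, correctness and complexity).** *Consider either*

*(a) $\mathsf{FE}$ for the symmetric functions in $\mathcal F$, with $n\ge1$, or*

*(b) $\mathsf{FE}^+$ for all functions in $\mathcal F$, with $n\ge2$.*

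*In both cases:*

- *the scheme is IND-CPA secure in the generic bilinear group model, with advantage at most $10(6n+3+Q+Q')^2/p$;*
- *decryption always returns $q(\vec x,\vec y)$;*
- *decryption costs at most $2n^2(E+P)+P+D$.*

*Here $E$, $P$ and $D$ are the costs of one exponentiation, one pairing and one discrete logarithm.*

The proof is in Appendix B. For $n=1$ every function is symmetric, so the whole class $\mathcal F$ is covered in every dimension. The bound claimed in [8] is $(12(6n+3+Q+Q')^2+1)/p$.

### 3.2 Application to Quadratic Networks

The network of [8, Section 3.2.2] encrypts $(\vec x,\vec x)$ and uses keys for the matrices $\mathbf P^\top\mathbf D_i\mathbf P$. These are symmetric for every $\mathbf P$, so Theorem 3.1(a) applies with no change to the scheme or the network. More generally, any quadratic form $q(\vec x,\vec x)$ can be evaluated under Theorem 3.1(a): double $B_q$, issue the key for $q+q^\top$, and halve the result.

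### 3.3 Threat of Key Relations

A key lies in $\mathbb G_2$, so the adversary can pair it with $g_1^{\vec a_i}$, which honest decryption never does. To see what this reveals, let $q_1,\dots,q_m$ be the queried functions. Replace $s_i$, $t_j$, $\gamma$ and the randomness of the $k$-th key by indeterminates $S_i$, $T_j$, $\Gamma$ and $R_k$. The exponents given to the adversary that do not involve $\mathbf W$ span the following $\mathbb Z_p$-vector spaces, with all indices ranging freely.

| Scheme | $V_1$ (in $\mathbb G_1$) | $V_2$ (in $\mathbb G_2$) |
|---|---|---|
| $\mathsf{FE}$ | $\langle 1,\ S_i,\ \Gamma\rangle$ | $\langle 1,\ T_j,\ q_k(\vec S,\vec T)\rangle$ |
| $\mathsf{FE}^+$ | $\langle 1,\ S_i,\ \Gamma,\ R_k\rangle$ | $\langle 1,\ T_j,\ \Gamma,\ q_k(\vec S,\vec T)-R_k\rangle$ |

A *key relation* is a tuple $(v_1,\dots,v_n)\in V_2^n$ such that $\sum_iS_iv_i=0$. We collect the key relations that $\vec x$ also satisfies:
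$$\mathsf{Leak}(\vec x)=\Big\{(v_1,\dots,v_n)\in V_2^n\ :\ \sum_iS_iv_i=0\ \text{ and }\ \sum_ix_iv_i=0\Big\}.$$

**Proposition 3.2 (Attack).** *For $\mathsf{FE}$, fix functions $q_1,\dots,q_m$ and two messages on which each function agrees. If $\mathsf{Leak}(\vec x^{(0)})\ne\mathsf{Leak}(\vec x^{(1)})$, then an efficient generic adversary making these queries has advantage at least $1/2-1/p$.*

*Proof.* After exchanging the messages if necessary, linear algebra yields a tuple $(v_i)$ in $\mathsf{Leak}(\vec x^{(0)})\setminus\mathsf{Leak}(\vec x^{(1)})$. The adversary forms the elements $g_2^{v_i(\vec s,\vec t)}$ and pairs them with the challenge ciphertext. It obtains two elements of $\mathbb G_T$ with exponent vector
$$\sum_iv_i(\vec s,\vec t)\,\vec a_i=(\mathbf W^{-1})^\top\begin{pmatrix}\sum_ix_i^{(\beta)}v_i(\vec s,\vec t)\\0\end{pmatrix},$$
where $\beta$ is the challenge bit. It answers $0$ exactly when this vector is zero. For $\beta=0$ the vector is always zero. For $\beta=1$ it is zero only when a nonzero polynomial of degree at most $2$ vanishes at $(\vec s,\vec t)$, which has probability at most $2/p$. $\square$

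**A counterexample to the printed theorem.** Let $n\ge2$. Request keys for $q_1=x_1y_1$ and $q_2=x_2y_1$, and submit the messages $(\vec 0,\vec 0)$ and $((1,0,\dots,0),\vec 0)$. Both functions vanish on both messages, so the queries are allowed. The key relation
$$(S_2T_1,\,-S_1T_1,\,0,\dots,0)$$
is satisfied by $\vec x^{(0)}$ and not by $\vec x^{(1)}$. The adversary therefore has advantage at least $1/2-1/p$ by testing whether
$$e(g_1^{a_{1,\ell}},g_2^{s_2t_1})=e(g_1^{a_{2,\ell}},g_2^{s_1t_1})\qquad\text{for }\ell=1,2,$$
where $a_{i,\ell}$ is coordinate $\ell$ of $\vec a_i$.

This refutes Theorems 3.1 and B.1 and Lemma D.1 of [8]. The error is in the first step of the proof of that lemma, leading to its equation (1). In our notation, that step infers from $\sum_iS_iv_i=0$ that each $v_i$ is zero.

## 4 Defeating Key Relations

Theorem B.1 below is the converse of Proposition 3.2: key relations are the only obstruction to security. Each setting of Theorem 3.1 removes them.

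**Lemma 4.1 (No key relations).** *The zero tuple is the only key relation in $\mathsf{FE}$ with symmetric functions, and in $\mathsf{FE}^+$ with arbitrary functions.*

*Proof.* Suppose that $\sum_iS_iv_i=0$ with $v_i\in V_2$.

**Symmetric keys.** Write $v_i=z_i+\sum_{j,k}\tau_{ijk}S_jT_k$, where $z_i\in\langle1,T_1,\dots,T_n\rangle$ and $\tau_{ijk}=\tau_{ikj}$. The terms of degree one in $\vec S$ give $z_i=0$. The terms of degree two give $\tau_{ijk}=-\tau_{jik}$. Together, the two symmetries say that a cyclic shift of the indices changes the sign:
$$\tau_{ijk}=-\tau_{jki}=\tau_{kij}=-\tau_{ijk}.$$
Since $p$ is odd, $\tau=0$. (This sign argument is the classical braid lemma of tensor algebra.)

**Split keys.** Write $v_i=z_i+\sum_k\mu_{ik}(q_k(\vec S,\vec T)-R_k)$, where $z_i\in\langle1,T_1,\dots,T_n,\Gamma\rangle$. The coefficient of $R_k$ gives $\sum_i\mu_{ik}S_i=0$, so every $\mu_{ik}$ is zero. The coefficient of $S_i$ then gives $z_i=0$. $\square$

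## 5 Conclusion

Sorting the adversary's equations by their degree in $\mathbf W$ gives a complete analysis of the scheme of Ryffel et al. Degree $1$ reveals nothing, degree $0$ reveals the function values, and degree $-1$ reveals which key relations the message satisfies. The last part makes the printed theorem false, and it disappears for symmetric or split keys. Our security results, like the original claim, concern the generic model. They do not address what can be inferred from the function values themselves.

## A Functional Encryption and crypto tools

### A.1 IND-CPA security

The challenger runs $\mathsf{SetUp}$, gives $\mathsf{pk}$ to the adversary $\mathcal A$, and samples a uniform bit $\beta$. At a time of its choice, $\mathcal A$ submits $(\vec x^{(0)},\vec y^{(0)})$ and $(\vec x^{(1)},\vec y^{(1)})$, and receives an encryption of $(\vec x^{(\beta)},\vec y^{(\beta)})$. It may query $\mathsf{KeyGen}(\mathsf{msk},\cdot)$ throughout, subject to
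$$q(\vec x^{(0)},\vec y^{(0)})=q(\vec x^{(1)},\vec y^{(1)})\quad\text{for every queried }q.\tag{1}$$
It finally outputs a bit $\beta'$. Its advantage is $\Pr[\beta'=\beta]-1/2$.

### A.2 Generic bilinear groups

The groups $\mathbb G_1,\mathbb G_2,\mathbb G_T$ have prime order $p$, exponential in the security parameter, and generators $g_1,g_2,g_T$. The pairing satisfies $e(g_1^a,g_2^b)=g_T^{ab}$. Vectors are exponentiated coordinatewise, and $e(g_1^{\vec a},g_2^{\vec b})=g_T^{\vec a^\top\vec b}$.

As in [8], we use Maurer's model [6]. The challenger keeps one list of exponents per group, each starting with $1$, and the adversary sees only positions in these lists. In one operation, the adversary may append a linear combination of two entries of a list to that list. It may instead append the product of a $\mathbb G_1$-entry and a $\mathbb G_2$-entry to the $\mathbb G_T$-list. It may test any two entries of one list for equality, free of charge.

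We use the Schwartz–Zippel lemma [9, 13]: *a nonzero polynomial over $\mathbb Z_p$ of total degree at most $d$ vanishes at a uniformly random point with probability at most $d/p$.*

## B Proofs of security, correctness and complexity

### Proof of Security

**Theorem B.1 (Security in the Generic Bilinear Group Model).** *Let $\mathcal A$ be a generic adversary against $\mathsf{FE}$ or $\mathsf{FE}^+$ whose queries always satisfy (1) and*
$$\mathsf{Leak}(\vec x^{(0)})=\mathsf{Leak}(\vec x^{(1)}).\tag{2}$$
*Its advantage is at most $10(6n+3+Q+Q')^2/p$.*

This is proved in Appendix C. In both cases of Theorem 3.1, Lemma 4.1 gives $\mathsf{Leak}(\vec x)=\{0\}$ for every $\vec x$. Condition (2) then holds automatically, and the security claim follows.

### Proof of Correctness

The matrices $\mathbf W^{-1}$ and $\mathbf W$ cancel in the inner product, so
$$\vec a_i^\top\vec b_j=x_iy_j-\gamma s_it_j.\tag{3}$$
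In both schemes $\kappa=g_T^{\gamma q(\vec s,\vec t)}$. The exponent of $out$ is therefore
$$\gamma q(\vec s,\vec t)+\sum_{i,j}q_{i,j}(x_iy_j-\gamma s_it_j)=q(\vec x,\vec y),$$
and this integer lies in $(-p/2,p/2)$.

### Proof of Complexity

As in [8], we count exponentiations, pairings and logarithms. The product in $\mathsf{Dec}$ takes $2n^2$ exponentiations and $2n$ pairings. Computing $\kappa$ takes one pairing in $\mathsf{FE}$ and two in $\mathsf{FE}^+$.

| Scheme | Ciphertext | Key | Decryption |
|---|---|---|---|
| $\mathsf{FE}$ | $\mathbb G_1^{2n+1}\times\mathbb G_2^{2n}$ | $\mathbb G_2$ | $2n^2E+(2n+1)P+D$ |
| $\mathsf{FE}^+$ | $\mathbb G_1^{2n+1}\times\mathbb G_2^{2n+1}$ | $\mathbb G_1\times\mathbb G_2$ | $2n^2E+(2n+2)P+D$ |

These costs are at most $2n^2(E+P)+P+D$ for $n\ge1$ and $n\ge2$, respectively.

## C Security proof of the FE schemes

*Proof of Theorem B.1.* We stop the game, with output $\beta'=0$, as soon as a query would exceed the bounds $Q,Q'$ or would violate (1) or (2) for the keys requested so far. This never happens in the real game: if (2) holds for the final set of keys, it holds for every earlier set, by intersecting with the smaller space $V_2^n$.

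Define a *symbolic game* with the same rules, in which $\vec s,\vec t,\gamma,r_k$ are replaced by $\vec S,\vec T,\Gamma,R_k$, and the entries of $\mathbf W$ by four more indeterminates $W_{11},W_{12},W_{21},W_{22}$. List entries are now rational functions, and equality tests compare them as such. Put $\Delta=\det\mathbf W$.

**The symbolic game hides $\beta$.** An entry of the $\mathbb G_1$-list is an element of $V_1$ plus a linear combination of coordinates of the $\vec a_i$. An entry of the $\mathbb G_2$-list is an element of $V_2$ plus a linear combination of coordinates of the $\vec b_j$. Both spaces contain $1$. Hence an equality test in any of the three groups asks whether an expression
$$F(\vec x,\vec y)=\underbrace{\sum_j\vec u_j^\top\vec b_j}_{F_1}+\underbrace{\sum_{i,j}\vec a_i^\top\mathbf M_{ij}\vec b_j+h}_{F_0}+\underbrace{\sum_i\vec a_i^\top\vec v_i}_{F_{-1}}\tag{4}$$
is zero for the encrypted message $(\vec x,\vec y)$. Here $\vec u_j\in V_1^2$, $\vec v_i\in V_2^2$, $\mathbf M_{ij}\in\mathbb Z_p^{2\times2}$, and $h$ is a sum of products of an element of $V_1$ and an element of $V_2$. These coefficients are determined by the queries, and the message enters only through $\vec a_i$ and $\vec b_j$.

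Nothing depends on $\beta$ before the challenge. After it, Lemma C.1 below shows that each test has the same answer for both messages. By induction on the queries, the view of $\mathcal A$ is independent of $\beta$. It therefore wins the symbolic game with probability exactly $1/2$.

**The two games are close.** Let $N=6n+3+Q+Q'$. In either scheme the lists hold at most $6n+5+Q+2Q'\le2N$ entries in total. Each $\mathbb G_1$-entry, multiplied by $\Delta$, is a polynomial of degree at most $3$. Each $\mathbb G_2$-entry is a polynomial of degree at most $2$. So every entry of the three lists, multiplied by $\Delta$, is a polynomial of degree at most $5$.

Fix $\beta$ and the coins of $\mathcal A$, which fixes the symbolic run. Sample all the other randomness of the real game in advance. The real run coincides with the symbolic one unless two distinct symbolic entries of one list take the same value at the sampled point. That requires one of at most $\binom{2N}{2}$ fixed nonzero polynomials of degree at most $5$ to vanish there.

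The sampled point is uniform conditioned on $\Delta\ne0$, so its distribution is within statistical distance $2/p$ of uniform. By the Schwartz–Zippel lemma, the runs differ with probability at most
$$\frac5p\binom{2N}{2}+\frac2p\ \le\ \frac{10N^2}{p}.$$
This bounds the advantage of $\mathcal A$. $\square$

**Lemma C.1 (Symbolic Security).** *Let $F$ have the form (4), and let two messages satisfy (1) and (2). If $F$ is zero for one message, it is zero for the other.*

*Proof.* Suppose that $F(\vec x,\vec y)=0$, where $(\vec x,\vec y)$ is one of the two messages. Recall that
$$\vec a_i^\top=(x_i,\ \Gamma S_i)\,\mathbf W^{-1},\qquad\vec b_j=\mathbf W\begin{pmatrix}y_j\\-T_j\end{pmatrix},\qquad\mathbf W^{-1}=\frac1\Delta\begin{pmatrix}W_{22}&-W_{12}\\-W_{21}&W_{11}\end{pmatrix}.$$
The parts $F_1,F_0,F_{-1}$ are homogeneous of degrees $1,0,-1$ in the entries of $\mathbf W$, so each is zero at $(\vec x,\vec y)$. We show that each is also zero for the other message.

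**Degree $1$.** No element of $V_1$ involves $\vec T$. The coefficient of $T_j$ in $F_1$ thus gives $u_{j,1}W_{12}+u_{j,2}W_{22}=0$. Hence every $\vec u_j$ is zero, and $F_1$ is zero for every message.

**Degree $0$.** Let $c_{i,j}\in\mathbb Z_p$ be the coefficient of $\Gamma S_iT_j$ in $h$. Among the products of a generator of $V_1$ and a generator of $V_2$, only $\Gamma$ times a key can contain such a monomial. So the bilinear form $c=(c_{i,j})$ is a linear combination of the queried functions.

View $F_0$ as a polynomial whose coefficients are rational functions of $\mathbf W$. Its coefficient of $\Gamma S_iT_j$ gives $(\mathbf W^{-1}\mathbf M_{ij}\mathbf W)_{22}=c_{i,j}$, that is,
$$(-W_{21},\ W_{11})\,(\mathbf M_{ij}-c_{i,j}\mathbf I)\begin{pmatrix}W_{12}\\W_{22}\end{pmatrix}=0.$$
The four entries of the middle matrix multiply four distinct monomials, so $\mathbf M_{ij}=c_{i,j}\mathbf I$. By (3), every message $(\vec x',\vec y')$ now satisfies
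$$F_0(\vec x',\vec y')=c(\vec x',\vec y')-\Gamma c(\vec S,\vec T)+h.$$
By (1), this expression is the same for the two messages.

**Degree $-1$.** Up to sign, the entries of $\Delta\mathbf W^{-1}$ are four distinct indeterminates, none of which occurs in $V_2$. So, for any message $(\vec x',\vec y')$, the sum $\sum_i(x_i',\ \Gamma S_i)\mathbf W^{-1}\vec v_i$ is zero exactly when
$$\sum_ix_i'\vec v_i=\vec 0\qquad\text{and}\qquad\sum_iS_i\vec v_i=\vec 0.$$
This says that both tuples $(v_{i,1})_i$ and $(v_{i,2})_i$ belong to $\mathsf{Leak}(\vec x')$. By (2), this condition is the same for the two messages. $\square$
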